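# When Do Demonstrations Determine the Cost? Inverse Reinforcement Learning for Nonlinear Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse reinforcement learning (IRL) returns a cost that explains an expert, but this need not be the expert's cost. We determine all explaining costs for smooth, strongly accessible control-affine plants with drift, when costs are quadratic in the inputs and arbitrary in the state. Up to potential shaping, an explaining cost is fixed by its input weight at one state. Near a generic state, the explaining costs form a Euclidean Jordan algebra. The main theorem shows that the expert's cost is locally ambiguous beyond scale and shaping exactly when the Hamilton–Jacobi–Isaacs equation has a complete family of solutions that is a sum of independently parametrized families. Unlike in the linear-quadratic and Riemannian cases, this does not force the problem to decouple, as a three-state example shows. The results hold for optimal control, and for zero-sum games at all but countably many attenuation levels.

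## I. Introduction

Xue, Lian, Fan, Chai and Lewis [1] study a learner that reconstructs the cost of an expert in a linear-quadratic (LQ) zero-sum game. They note that the reconstructed weights can differ from the true ones, and they describe the difference by matrix equations. The difference matters whenever the learned cost is used for a new task. The underlying question goes back to Kalman [2]: what does optimal behavior reveal about the cost?

Scaling and potential shaping [3] can never be detected. The remaining ambiguity is understood for entropy-regularized Markov decision processes [4]. For finite-horizon LQ control, Jean and Maslovskaya [5] tie it to a product structure, meaning a decomposition into independent subproblems. See [6] for recent LQ results.

Less is known for nonlinear plants. For fully actuated driftless plants with energy cost, Eisenhart's theorem [7] again gives a product structure. Jean, Maslovskaya and Zelenko [8] raised the same question for underactuated driftless plants, and the step-two case is studied in [9], [10]. The closest work on plants with drift is [11], which develops a general approach and characterizes non-uniqueness in a special subclass.

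This paper treats general drift, state costs and disturbances. It requires no analyticity, equilibrium or genericity of the plant. Its contributions are as follows.

1. The ambiguity is finite-dimensional modulo shaping, and it has the structure of a Jordan algebra (Theorems 2 and 3).
2. Every ambiguity comes from a superposition property of the Hamilton–Jacobi–Isaacs (HJI) equation. This gives a necessary and sufficient condition for identifiability (Theorem 4 and Corollary 1).
3. With drift, ambiguity does not imply a product structure (Section VI).

Several tools are borrowed. The costate map of Lemma 4 is the orbital diffeomorphism of [8], [11], and [8] proves the constancy of eigenvalues in Theorem 2 for driftless energy costs. Invariant two-forms and their ratios are classical in the inverse problem of mechanics [12], [13], where separation theorems assume that a torsion tensor vanishes [14]. The filtration of Section II-C and its nondegeneracy condition come from the theory of Jacobi curves [15], [16]. The main new step is Theorem 1, which forces the torsion to vanish at any depth of underactuation.

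**Notations.** All maps are $C^\infty$. The state space $M\subset\mathbb R^n$ is open and connected. We write $Z=M\times\mathbb R^n$, $\pi(x,p)=x$ and $\omega=\sum_j\mathrm dp_j\wedge\mathrm dx_j$. A vertical vector $(0,v)$ is identified with $v$, so that $\omega(v,\xi)=v^T\pi_*\xi$. The Lie derivative is $\mathcal L_X$, and $\mathrm{ad}_X=[X,\cdot]$. The gradient $\nabla$ of a function of $x$ and parameters is taken in $x$.

## II. IRL Problem Formulation

### A. Expert game

The plant is
$$\dot x=f(x)+G(x)w,\qquad w=(u,d)\in\mathbb R^{m_u}\times\mathbb R^{m_d},\tag{1}$$
with control $u$, disturbance $d$ and $m=m_u+m_d$. Optimal control is the case $m_d=0$.

**Assumption 1.** $G$ has rank $m$ everywhere. The plant is strongly accessible: the smallest Lie algebra that contains the columns of $G$ and is invariant under $\mathrm{ad}_f$ spans $\mathbb R^n$ at every state.

A *cost* is a function
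$$\tilde L(x,w)=\tilde q(x)+\tilde s(x)^Tw+\tfrac12w^T\tilde R(x)w,\qquad \tilde R=\mathrm{diag}(\tilde R_u,-\tilde R_d),\tag{2}$$
with symmetric blocks. It is a *game cost* if $\tilde R_u>0$ and $\tilde R_d>0$. The expert has a game cost $L$ with coefficients $q$, $s$ and $R=\mathrm{diag}(R_u(x),-\gamma^2I)$.

Let $F=\partial_x(f+Gw)$, with $w$ held fixed. A trajectory of (1) is an *extremal* of $\tilde L$ if some costate $\tilde p(t)$ satisfies
$$G^T\tilde p+\tilde L_w=0,\qquad \dot{\tilde p}+F^T\tilde p+\tilde L_x=0.\tag{3}$$
For the expert, (3) gives $w=w(x,p)=-R^{-1}(G^Tp+s)$. The pair $(x,p)$ then follows the Hamiltonian vector field $X$ of
$$H(x,p)=p^Tf+q-\tfrac12(G^Tp+s)^TR^{-1}(G^Tp+s).$$

When a finite-horizon game with a terminal penalty has a smooth value, its saddle-point trajectories are extremals. By the method of characteristics, every short extremal arises locally in this way.

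### B. Learner problem

The learner knows the plant. It observes saddle-point trajectories under varying terminal penalties, which it does not know.

**Definition 1.** A cost $\tilde L$ *explains* the expert on an open set $U\subset M$ if there is an open set $O\subset U\times\mathbb R^n$, with $\pi(O)$ dense in $U$, such that every expert extremal starting in $O$ is for a short time an extremal of $\tilde L$. The *relative weight* of $\tilde L$ is $S=R^{-1}\tilde R$.

A *shaping term* is a cost $\phi(x)^T(f+Gw)+c$, where $\phi$ is locally a gradient and $c$ is constant. The expert's cost is *identifiable* on a connected open set $U$ if every game cost that explains it there is a multiple of $L$ plus a shaping term. □

Every trajectory is an extremal of a shaping term, with $\tilde p=-\phi$.

**Remark 1.** Some variety in the demonstrations is necessary. A single stationary policy $w^*(x)$, the kind of data used in [1], is a saddle policy for $\frac12(w-w^*)^T\tilde R(w-w^*)$ with any game weight $\tilde R$. Definition 1 needs only an arbitrarily small open set of costates over each state.

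### C. Regular points

Define matrices on $Z$ by
$$E_0=G,\qquad E_{a+1}=XE_a-FE_a.$$
They are the controllability matrices of the linearization along a demonstration, and they are polynomial in $p$. Let $J^0$ be the space of vertical vectors. For $a\ge1$ put
$$J^a=\{\xi:\pi_*\xi\in\mathrm{range}[E_0,\dots,E_{a-1}]\},$$
and let $J^{-a}$ be the $\omega$-orthogonal complement of $J^a$.

We work on the open dense set where the ranks of $J^0,\dots,J^{n+1}$ are locally constant. There $J^a$ equals a fixed bundle $J$ for large $a$, and $J^{-a}$ equals its complement $K$. For every vector field $\xi$,
$$\pi_*[X,\xi]=X(\pi_*\xi)-F\pi_*\xi-G\,\mathrm dw(\xi),$$
and $\mathrm dw(v)=-R^{-1}G^Tv$ for vertical $v$. Hence $J^{a+1}=J^a+[X,J^a]$ for $a\ge0$. Since $\mathcal L_X\omega=0$, we have $[X,J^a]\subset J^{a+1}$ for all integers $a$.

Thus $\mathrm{ad}_X$ induces pointwise linear maps
$$\delta:\mathrm{gr}^a\to\mathrm{gr}^{a+1},\qquad \mathrm{gr}^a=J^a/J^{a-1}.$$
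The form $\omega$ pairs $\mathrm{gr}^a$ perfectly with $\mathrm{gr}^{1-a}$, and $\delta$ is skew-adjoint for this pairing. The map $\delta$ is onto for $a\ge0$, and therefore injective for $a\le0$.

**Definition 2.** A point of $Z$ is *regular* if the above ranks are locally constant and $\delta^{2a-1}:\mathrm{gr}^{1-a}\to\mathrm{gr}^a$ is bijective for all $a\ge1$. Its projection to $M$ is a *regular state*. □

Regular points form an open set.

**Assumption 2.** Regular points are dense in $Z$.

**Lemma 1.** *Assumption 2 always holds if $m_d=0$. In general, for fixed $f,G,q,s,R_u$, it holds for all but countably many $\gamma$.*

**Proof:** Suppose first that $R>0$. Let $0\ne e\in\mathrm{gr}^{1-a}$ and $v=\delta^{a-1}e$. Then $v\neq0$ in $\mathrm{gr}^0$, which means $G^Tv\ne0$. So
$$\omega(e,\delta^{2a-1}e)=\pm\omega(v,\delta v)=\pm v^TGR^{-1}G^Tv\ne0.$$
Hence every point of locally constant ranks is regular.

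Now write $R^{-1}=\mathrm{diag}(R_u^{-1},\epsilon I)$, where $\epsilon=-\gamma^{-2}$ in the game. Each $E_a$ is polynomial in $\epsilon$. Shrink a given open subset of $Z$ until the ranks of $[E_0,\dots,E_a]$, $a\le n$, over the field $\mathbb R(\epsilon)$ are constant on it. Fix a point $z_0$ of this subset.

For all but finitely many $\epsilon$, these ranks are attained at $z_0$, and hence near $z_0$. Cramer's rule gives frames of the $J^a$ that are rational in $\epsilon$, with coefficients smooth in $z$. So the determinants of the maps $\delta^{2a-1}$ at $z_0$ are rational in $\epsilon$. They are not identically zero, by the case $\epsilon>0$. Thus $z_0$ is regular for all but finitely many $\epsilon$. Apply this to a countable base of $Z$. □

Assumptions 1 and 2 are in force from now on.

## III. Invariant Tensors Along Demonstrations

### A. A polynomial lemma

The following proof reads coefficients as integrals over a torus, as in Dyson's constant-term problem [17].

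**Lemma 2.** *Let $r_1,r_2,r_3\ge1$ be integers. Let $P(t_1,t_2,t_3)$ be a real homogeneous polynomial such that*

1. *$(\partial_1+\partial_2+\partial_3)P=0$;*
2. *$P$ has degree less than $2r_i$ in $t_i$;*
3. *the coefficient of $t_1^{k_1}t_2^{k_2}t_3^{k_3}$ is zero whenever $k_i+k_j<r_i+r_j$ for all $i\ne j$.*

*Then $P=0$.*

**Proof:** Suppose that $P\ne0$ has degree $\nu$. Put $\mu_i=\nu+1-2r_i$, and define
$$\tau_1=t_2-t_3,\qquad l_1=\tfrac12(\mu_2+\mu_3)=\nu+1-r_2-r_3,$$
and cyclically. The integers $\mu_i$ and $l_i$ may be negative.

By condition 1, $P$ is a binary form in $\tau_1$ and $t_1-t_2$. By condition 2, it is divisible by $\tau_1^{\mu_1}$ when $\mu_1>0$. The same holds for the other indices. Therefore
$$Q=P\,\tau_1^{-\mu_1}\tau_2^{-\mu_2}\tau_3^{-\mu_3}$$
is a nonzero real binary form in $\tau_1,\tau_2$.

Condition 3 says that $P$ contains no monomial $t^k$ with $k_i\ge l_i$ for all $i$. On the torus $t_j=e^{\mathrm i\theta_j}$, it follows that $P$ is orthogonal to $t^lQ'$ for every polynomial $Q'$.

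Put $\sigma_1=\sin\frac{\theta_2-\theta_3}2$, and cyclically. Since $\tau_1=2\mathrm i\,\sigma_1e^{\mathrm i(\theta_2+\theta_3)/2}$, the product $\prod\tau_i^{\mu_i}$ is a nonzero constant times $t^l\prod\sigma_i^{\mu_i}$. Hence
$$\int_{[0,2\pi]^3}\sigma_1^{\mu_1}\sigma_2^{\mu_2}\sigma_3^{\mu_3}\,Q\,\overline{Q'}\,\mathrm d\theta=0\tag{4}$$
for every polynomial $Q'$. The integrand agrees almost everywhere with a trigonometric polynomial.

If $\nu$ is odd, all $\mu_i$ are even, and the choice $Q'=Q$ contradicts (4).

If $\nu$ is even, all $\mu_i$ are odd, so $Q$ has odd degree. Then $Q=\ell Q_1$ for a real linear form $\ell$ in $\tau_1,\tau_2$. Choose such a form $\ell'$ independent of $\ell$, and take $Q'=\ell'Q_1$. The function $\mathrm{Im}(\ell\overline{\ell'})$ is a nonzero multiple of
$$\mathrm{Im}(\tau_1\overline{\tau_2})=-4\sigma_1\sigma_2\sigma_3.$$
The imaginary part of (4) now gives $\int\prod\sigma_i^{\mu_i+1}|Q_1|^2\,\mathrm d\theta=0$. This is impossible, because all the exponents are even. □

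### B. A vanishing theorem

Consider multilinear forms $T$ on $J$, with values in a vector bundle, that vanish when any argument lies in $K$. Call $T$ *compatible* with $X$ if, for all local sections $\xi_j$ of $J$,
$$T(\xi_1,\xi_2,\dots)\equiv0\quad\Longrightarrow\quad\sum_jT(\dots,[X,\xi_j],\dots)\equiv0.$$
Every form with $\mathcal L_XT=0$ has this property.

**Theorem 1.** *Let $T$ be compatible with $X$ near a regular point.*

*i) If $T$ is bilinear and $T(J^0,J^1)=0$, then $T=0$ near that point.*

*ii) If $T$ is trilinear and vanishes whenever two arguments lie in $J^0$ and the remaining one lies in $J^1$, then $T=0$ near that point.*

**Proof:** At a regular point, the Lefschetz decomposition gives a basis of $\bigoplus_a\mathrm{gr}^a$ made of strings
$$e,\ \delta e,\ \dots,\ \delta^{2r-1}e,\qquad e\in\mathrm{gr}^{1-r},\quad\delta^{2r}e=0.$$
Indeed, Definition 2 implies $\mathrm{gr}^{1-r}=\delta\,\mathrm{gr}^{-r}\oplus\ker\delta^{2r}$, and one takes a basis of each kernel.

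We prove ii) first. Suppose that $T\ne0$ on a connected neighborhood of regular points. Let $c$ be the least value of $a_1+a_2+a_3$ for which $T(J^{a_1},J^{a_2},J^{a_3})\ne0$ at some point of this neighborhood.

At that point, $T$ induces a nonzero form $\bar T$ on graded triples of total degree $c$. After composing with a linear functional, we may take $\bar T$ to be scalar. Compatibility, applied in total degree $c-1$, gives
$$\bar T(\delta\xi_1,\xi_2,\xi_3)+\bar T(\xi_1,\delta\xi_2,\xi_3)+\bar T(\xi_1,\xi_2,\delta\xi_3)=0.\tag{5}$$

Choose three strings on which $\bar T\ne0$, with first vectors $e_i$ and lengths $2r_i$. Define the nonzero polynomial
$$P(t)=\sum_k\bar T(\delta^{k_1}e_1,\delta^{k_2}e_2,\delta^{k_3}e_3)\frac{t^k}{k_1!\,k_2!\,k_3!},$$
where the sum is over those $k$ whose degrees $a_i=k_i+1-r_i$ add up to $c$. It satisfies condition 1 of Lemma 2 by (5), and condition 2 because $\delta^{2r_i}e_i=0$.

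Condition 3 concerns triples with $a_i+a_j\le1$ for all $i\ne j$. If all $a_i\le0$, the coefficient vanishes by hypothesis. Otherwise, say $a_1\ge1$, so that $a_2,a_3\le1-a_1$. Use (5) to move $a_1-1$ factors $\delta$ out of the first argument. In each resulting term, the first argument has degree $1$ and the others have degree at most $0$. All these terms vanish by hypothesis. Lemma 2 now gives $P=0$, a contradiction.

For i), the same construction gives a nonzero multiple of $(t_1-t_2)^\nu$ with $\nu<2r_1$ and $\nu<2r_2$. Then $\nu=k_1+k_2$ for some $0\le k_1\le r_1-1$ and $0\le k_2\le r_2$. The coefficient of $t_1^{k_1}t_2^{k_2}$ is nonzero, which contradicts $T(J^0,J^1)=0$. □

A first consequence is that the demonstrations excite every state direction. For driftless energy costs this is known from [16].

**Lemma 3.** *At regular points, $J=TZ$ and $K=0$.*

**Proof:** Let $T(\xi,\xi')=[\xi,\xi']\bmod J$ for sections of $J$. This form is compatible with $X$ by the Jacobi identity.

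For a section $\kappa$ of $K$, we have $[X,\kappa]\in K$, $[\kappa,J^0]\subset J^0$ and
$$[\kappa,[X,\xi]]=[X,[\kappa,\xi]]-[[X,\kappa],\xi].$$
By induction, $[K,J^a]\subset J^a$ for $a\ge0$. So $T$ vanishes on $K$. Also $[J^0,J^1]\subset J^1$, because $G$ does not depend on $p$. Theorem 1 gives $T=0$, so $J$ is involutive.

The bundle $J$ contains the fields $(G_j,0)$ and $X-(f,0)$, and it is invariant under $\mathrm{ad}_X$. It is therefore invariant under brackets with $(f,0)$. Assumption 1 gives $J=TZ$. □

## IV. Analysis of the Solution Set

### A. Costs as invariant two-forms

**Lemma 4.** *If $\tilde L$ explains the expert on $U$, then there is a unique smooth map $\Phi$ on the regular points over $U$ such that $\tilde p=\Phi(x,p)$ satisfies (3) along the expert's extremals.*

**Proof:** Repeated differentiation of the first equation in (3) gives
$$\tilde p^TE_a=b_a,\qquad b_0=-\tilde L_w^T,\qquad b_{a+1}=Xb_a+\tilde L_x^TE_a.\tag{6}$$
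On the set $O$ of Definition 1, all minors of order $n+1$ of the augmented matrix of (6) vanish. They are polynomial in $p$ and continuous in $x$, so they vanish on $U\times\mathbb R^n$.

By Lemma 3, (6) therefore has a unique solution $\Phi$ at each regular point, and $\Phi$ is smooth. Differentiating (6) gives $(X\Phi+F^T\Phi+\tilde L_x)^TE_a=0$ for all $a$. This yields the second equation in (3). □

In particular, the explaining costs form a vector space. We call $\Phi$ the *costate map* of $\tilde L$.

For any smooth map $\Phi$,
$$\mathcal L_X(\Phi^T\mathrm dx)=(X\Phi+F^T\Phi)^T\mathrm dx+(G^T\Phi)^T\mathrm dw.\tag{7}$$
The components of $\mathrm dx$ and $\mathrm dw$ are independent on $Z$. So (3) is equivalent to
$$\mathcal L_X(\Phi^T\mathrm dx)=-\mathrm d\tilde L,\tag{8}$$
where $\tilde L$ is evaluated at $w=w(x,p)$.

A two-form $\Omega$ is *invariant* if $\mathcal L_X\Omega=0$. It has *symbol* $S(x)$ if
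$$\Omega(v,\xi)=v^TGS\eta\qquad\text{whenever }v\in J^0\text{ and }\pi_*\xi=G\eta.\tag{9}$$
In particular, such a form vanishes on $J^0\times J^0$.

**Lemma 5.** *i) If $\tilde L$ explains the expert, then $\Omega=\mathrm d(\Phi^T\mathrm dx)$ is invariant, and its symbol is the relative weight of $\tilde L$.*

*ii) Let $\Omega$ be closed and invariant, with symbol $S$ such that $RS$ is symmetric and block diagonal. Then locally $\Omega=\mathrm d(\Phi^T\mathrm dx)$. For any such $\Phi$, equation (8) defines, up to a constant, an explaining cost with relative weight $S$.*

**Proof:** i) Invariance follows from (8). Differentiating $G^T\Phi=-\tilde L_w$ along $v$ gives $\Omega(v,\xi)=-(\tilde R\,\mathrm dw(v))^T\eta$, which is (9).

ii) Work on a product of balls. A primitive of $\Omega$ is closed on each fiber of $\pi$. Subtracting the differential of a fiberwise primitive puts it in the form $\Phi^T\mathrm dx$.

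The form (7) is then closed, so it equals $-\mathrm d\tilde L$ for some function $\tilde L$. By (7), this function depends only on $(x,w)$, and $\tilde L_w=-G^T\Phi$. Equation (9) gives $\tilde L_{ww}=RS$. Hence $\tilde L$ has the form (2), and it explains the expert by (8). □

Write $\Omega(\xi,\xi')=\omega(\xi,N\xi')$. Then $\Omega$ is an invariant two-form with symbol $S$ exactly when $N$ is $\omega$-self-adjoint, commutes with $\mathrm{ad}_X$, and satisfies
$$\pi_*N\xi=GS\eta\qquad\text{whenever }\pi_*\xi=G\eta.\tag{10}$$
Such an $N$ preserves $J^0$, and hence every $J^a$. It acts as $S$ on $\mathrm{gr}^1\cong\mathbb R^m$. If $\Omega=\mathrm d(\Phi^T\mathrm dx)$, it acts as $\partial_p\Phi$ on $J^0$.

### B. Dimension and algebraic structure

**Theorem 2.** *Let $\tilde L$ explain the expert on a connected open set $U$. Then $S(x)$ is diagonalizable, with real eigenvalues that do not depend on $x$. If $S(x_0)=\lambda I$ at one state, then $\tilde L-\lambda L$ is a shaping term on $U$.*

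**Proof:** The matrix $S$ is self-adjoint for the positive definite matrix $\mathrm{diag}(R_u,\gamma^2I)$. So it is diagonalizable over $\mathbb R$.

At a regular point, $N$ commutes with the surjections $\delta^{a-1}:\mathrm{gr}^1\to\mathrm{gr}^a$ and with the bijections of Definition 2. By Lemma 3, $N$ and $S$ therefore have the same set of eigenvalues. The eigenvalues of $N$ are constant along $X$. By continuity, so are the ordered eigenvalues of $S$.

Each function $\varphi=\mathrm{tr}\,S^j$ thus satisfies $\nabla\varphi^T(f+Gw)=0$ for all $w$. It is annihilated by $f$, by the columns of $G$ and by their brackets. By Assumption 1, it is constant.

Now suppose $S(x_0)=\lambda I$. Then $S=\lambda I$ on $U$, and after subtracting $\lambda L$ we may assume $S=0$. Theorem 1 i) gives $\Omega=0$. So near each regular point, $\Phi=-\phi(x)$ for a gradient $\phi$. By (8), $\tilde L=\phi^T(f+Gw)+c$ near each regular state.

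It remains to extend $\phi$ to the other states. On $U\times\mathbb R$, consider the fields $(f,\tilde q)$ and $(G_j,\tilde s_j)$. Every iterated bracket involving some $(G_j,\tilde s_j)$ has the form $(Y,y)$, with $Y$ and $y$ smooth on $U$, and $y=\phi^TY$ near regular states. Near any state, Assumption 1 provides $n$ such brackets with independent $Y$. The corresponding equations determine $\phi$ and extend it smoothly. By density, the extension is locally a gradient, and $\tilde L-\phi^T(f+Gw)$ is constant. □

Applied to a difference of costs, Theorem 2 shows that an explaining cost is determined up to shaping by $\tilde R(x_0)$. Modulo shaping, the solution space therefore has dimension at most
$$\tfrac12m_u(m_u+1)+\tfrac12m_d(m_d+1).$$
In particular, every single-input optimal control problem satisfying Assumption 1 is identifiable.

**Theorem 3.** *Near a regular point, every invariant two-form that has a symbol $S(x)$ is closed. Consequently, at a regular state $x_0$, the relative weights $S(x_0)$ of the costs that explain the expert near $x_0$ form a Euclidean Jordan algebra under*
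$$S\circ S'=\tfrac12(SS'+S'S).$$

**Proof:** The three-form $T=\mathrm d\Omega$ is invariant. Let $v,v'$ be constant vertical fields. Let $\xi$ be a constant vertical field, or the field $(G\eta,0)$ with $\eta$ constant. These three fields commute, so
$$T(v,v',\xi)=v\,\Omega(v',\xi)-v'\,\Omega(v,\xi)+\xi\,\Omega(v,v').$$
By (9), the last term is zero, and the first two are vertical derivatives of functions of $x$. So $T(J^0,J^0,J^1)=0$. Theorem 1 ii) gives $T=0$.

If $N$ and $N'$ come from two explaining costs, then $\frac12(NN'+N'N)$ defines an invariant two-form with symbol $S\circ S'$. This form is closed by the first part, so Lemma 5 ii) provides a cost. The algebra contains $I$, and it is Euclidean because its elements are self-adjoint for one inner product. □

The game costs correspond to the elements with positive spectrum. Modulo shaping, the local solutions of the IRL problem thus form a symmetric cone [18].

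### C. Non-uniqueness of the cost

**Definition 3.** A *splitting with $k$ terms* is a locally defined family
$$V(x,\alpha)=\sum_{i=1}^kV_i(x,\alpha_i),\qquad\alpha_i\in\mathbb R^{n_i},\quad n_i\ge1,\quad\sum_in_i=n,$$
such that $\partial_\alpha\nabla V$ is invertible and
$$H\Big(x,\sum_i\nabla V_i(x,\alpha_i)\Big)=\sum_ic_i(\alpha_i)\tag{11}$$
for some functions $c_i$. With $w^*=w(x,\nabla V)$, we also require that each space $D_i=\mathrm{range}\,\partial_{\alpha_i}w^*$ be invariant under $(u,d)\mapsto(u,-d)$. □

The last requirement is void in optimal control. In a game, it reflects the absence of a cross weight between the players in (2).

Equation (11) is the stationary HJI equation with average cost $\sum c_i$. In contrast with the usual separation of variables, it separates the parameters, and each $V_i$ may depend on the whole state.

**Theorem 4 (Main result).**

*i) For every splitting, the Bellman equations*
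$$L_i(x,w^*)+\nabla V_i^T(f+Gw^*)=c_i(\alpha_i)\tag{12}$$
*locally define costs $L_1,\dots,L_k$ with $\sum_iL_i=L$. Each $L_i$ explains the expert. The spaces $D_i$ are nonzero, complementary and independent of $\alpha$, and the relative weight of $L_i$ is the corresponding projector $S_i$ onto $D_i$.*

*ii) Let $\tilde L$ explain the expert on a connected open set $U$, and let $\lambda_1,\dots,\lambda_k$ be the distinct eigenvalues of its relative weight. Near every state of an open dense subset of $U$, there is a splitting with $k$ terms such that*
$$\tilde L=\sum_{i=1}^k\lambda_iL_i+\text{a shaping term}.$$

**Proof: i)** Use $(x,\alpha)$ as coordinates on $Z$ through $p=\nabla V$. Put $\beta_i=\partial_{\alpha_i}V_i$. Then
$$\omega_i:=\mathrm d(\nabla V_i^T\mathrm dx)=\mathrm d\alpha_i\wedge\mathrm d\beta_i,\qquad\sum_i\omega_i=\omega.$$
So $(\alpha,\beta)$ are canonical coordinates in which $H=\sum c_i(\alpha_i)$. It follows that $\omega_i(X,\cdot)=-\mathrm dc_i$, and each $\omega_i$ is invariant.

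Let $J_i^0=\mathrm{range}\,\partial_{\alpha_i}\nabla V_i$. Then $D_i=R^{-1}G^TJ_i^0$, so the $D_i$ span $\mathbb R^m$. Differentiating (11) in $\alpha_i$ and $\alpha_j$, with $i\ne j$, shows that they are mutually $R$-orthogonal. Since $R$ is invertible, their sum is direct, and $D_i$ is the $R$-orthogonal complement of the others.

By definition, $D_i$ depends only on $(x,\alpha_i)$. The other spaces do not depend on $\alpha_i$. Hence $D_i$ depends only on $x$.

Let $v=\sum v_j$ with $v_j\in J_j^0$, and let $\pi_*\xi=G\eta$. Orthogonality gives
$$\omega_i(v,\xi)=v_i^TG\eta=v^TGS_i\eta.$$
So $\omega_i$ has symbol $S_i$. The matrix $RS_i$ is symmetric, and it is block diagonal by the last requirement of Definition 3.

By Cartan's formula, the function $L_i$ in (12) satisfies (8) with $\Phi=\nabla V_i$. Lemma 5 ii) shows that it is an explaining cost. Summing (12) gives $\sum L_i=L$. Finally, $S_i=0$ would force $\omega_i=0$ by Theorem 1 i), so $D_i\ne0$.

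**ii)** Work near a regular point, with the operator $N$ of $\tilde L$. The operator $\prod_i(N-\lambda_iI)$ defines an invariant form with symbol zero. It vanishes by Theorem 1 i), so $N$ is diagonalizable.

The spectral projectors $\Pi_i$ of $N$ are polynomials in $N$ with constant coefficients. Their ranges $T_i$ are mutually $\omega$-orthogonal symplectic subbundles, of ranks $2n_i>0$. Moreover $J^0=\bigoplus_iJ_i^0$, where $J_i^0=J^0\cap T_i$ is Lagrangian in $T_i$.

The forms $\omega_i=\omega(\cdot,\Pi_i\cdot)$ are invariant, and their symbols are the spectral projectors $S_i$ of $S$. By Theorem 3, they are closed. Lemma 5 ii) gives costs $L_i$ with costate maps $\Phi_i$. Defining the last pair by subtraction, we may assume $\sum L_i=L$ and $\sum\Phi_i=p$. By Theorem 2, $\tilde L-\sum\lambda_iL_i$ is a shaping term.

It remains to construct the $V_i$. Put
$$H_i=\Phi_i^T(f+Gw)+L_i,\qquad X_i=\Pi_iX.$$
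Then $\sum H_i=H$, and (8) gives $\mathrm dH_i=-\omega_i(X,\cdot)$. Since $\omega_i$ is closed and has constant rank, its kernel is integrable. Both $\omega_i$ and $H_i$ descend to the local leaf space, which is symplectic. There $X_i$ is the Hamiltonian field of $H_i$.

If $X_i$ is vertical on an open set, then $H_i$ is locally a conserved function of $x$ alone. As in Theorem 2, it is constant, so $X_i=0$ on that set. Hence, near each point of an open dense set and for every $i$, either $X_i$ vanishes identically or it is nowhere vertical.

At such a point, choose a Lagrangian complement of $J_i^0$ in $T_i$ that contains $X_i$. By Darboux's theorem, the leaf space has coordinates with $\omega_i=\mathrm d\alpha_i\wedge\mathrm d\beta_i$ in which $H_i$ is constant or is the first component of $\alpha_i$. A linear symplectic change of coordinates that preserves $H_i$ makes the chosen complement equal to $\ker\mathrm d\alpha_i$ at the point.

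Then $(x,\alpha)$ are local coordinates on $Z$, and $H_i=c_i(\alpha_i)$. The form $\Phi_i^T\mathrm dx+\beta_i^T\mathrm d\alpha_i$ is closed. Its primitive $V_i$ depends only on $(x,\alpha_i)$ and satisfies $\nabla V_i=\Phi_i$. This gives (11) and (12).

Finally, (9) shows that $D_i=R^{-1}G^TJ_i^0$ lies in the $\lambda_i$-eigenspace of $S$. The $D_i$ span $\mathbb R^m$, so they are these eigenspaces. They are invariant under $(u,d)\mapsto(u,-d)$ because $S$ is block diagonal. □

**Corollary 1.** *The expert's cost is identifiable on every connected open subset of $M$ if and only if there is no splitting with two or more terms. If even one nonempty open set carries no such splitting, then the cost is identifiable on $M$.*

**Proof:** Given a splitting with $k\ge2$, the cost $L+L_1$ is a local explaining game cost whose relative weight $I+S_1$ is not scalar.

Conversely, consider an explaining cost that is not a multiple of $L$ plus shaping. By Theorem 2, its relative weight has at least two distinct eigenvalues at every state. Theorem 4 ii) then gives splittings with $k\ge2$ on a dense set. □

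Thus weights are hidden exactly when the expert never has to trade one component $L_i$ against another. Every demonstration is then an extremal of each component separately.

### D. When a splitting is a product

Call the game a *product* if, after a shaping term is added, there are local coordinates $x=(x_1,\dots,x_k)$, $k\ge2$, in which $H=\sum_iH_i(x_i,p_i)$.

**Corollary 2.** *A splitting with $k\ge2$ makes the game a product in each of the following cases.*

*a) The costate maps $\Phi_i=\nabla V_i$ are affine in $p$.*

*b) The plant is a fully actuated mechanical system $\ddot y=f_2(y,\dot y)+G_2(y)w$ with $G_2$ invertible, and $R$ and the $S_i$ depend only on $y$.*

*c) The drift $f$ is zero.*

**Proof:** a) The matrix $\partial_p\Phi_i$ is the projector onto $J_i^0$ along the other $J_j^0$. So the hypothesis is equivalent to the $J_i^0$ being independent of $\alpha$. Fix $\bar\alpha$ and take $x_i=\beta_i(x,\bar\alpha_i)$ as coordinates. The gradients of $\beta_i(\cdot,\alpha_i)$ span $J_i^0$, so $\beta_i$ depends only on $(x_i,\alpha_i)$.

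Hence $V_i$ is a function of $(x_i,\alpha_i)$ plus a function of $x$. Shaping removes the latter. Then $\alpha_i$ is a function of $(x_i,p_i)$, and $H=\sum c_i(\alpha_i)$ is a product.

b) Write $p=(p',p'')$ and $\Phi_i=(\Phi',\Phi'')$, conjugate to $(y,\dot y)$. The first equation in (3) gives $\Phi''=A(y)p''+b(x)$ for some $A$ and $b$. The second gives
$$\Phi'=-X\Phi''-(\partial_{\dot y}f_2)^T\Phi''-\partial_{\dot y}L_i.$$
Here $XA$ depends only on $x$, while $Xp''$, $Xb$ and $\partial_{\dot y}L_i$ are affine in $p$. So a) applies.

c) In the coordinates $(\alpha,\beta)$, let $T_j$ be spanned by $\partial_{\alpha_j}$ and $\partial_{\beta_j}$, and let $X_j$ be the component of $X$ in $T_j$. These fields commute and preserve every $T_i$. By (10), $\pi_*X_i=GS_iw$, which is constant along $J_j^0$ for $j\ne i$. Hence $[X_i,J_j^0]\subset J_j^0$.

Let $\psi(x)$ be a component of $\beta_i(x,\bar\alpha_i)$ for any fixed $\bar\alpha_i$. For $j\ne i$, orthogonality of $D_i$ and $D_j$ gives $X_j\psi=0$. So $X^a\psi=X_i^a\psi$, and by induction every section $v$ of $J_j^0$ annihilates these functions.

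It follows that $\mathrm d\psi$ vanishes on all the fields $\mathrm{ad}_X^av$. By Lemma 3, these span $T_j$ on a dense set. Since this holds for all $j\ne i$, we get $\nabla\psi\in J_i^0(x,\alpha)$ for all $\alpha$. Thus $J_i^0$ is independent of $\alpha$, and a) applies. □

Case c) agrees with the product picture proposed in [8]. Section VI-B shows that this picture fails once there is drift.

## V. An Identifiability Test From One Trajectory

Linearize the flow of $X$ along one short extremal starting at a regular point, and write
$$\Delta x(t)=A_1(t)\Delta x(0)+A_2(t)\Delta p(0),\qquad\Gamma(t)=-A_1(t)^{-1}A_2(t).$$

**Theorem 5.** *Consider the linear equations*
$$Y\Gamma(t)-\Gamma(t)Y^T=\Gamma(t)C\,\Gamma(t)\quad\text{for all small }t,\tag{13}$$
*in constant matrices $Y$ and $C=-C^T$. If they force $Y$ to be scalar, then the expert's cost is identifiable on $M$.*

**Proof:** The operator $N$ of an explaining cost is $\omega$-self-adjoint and preserves $J^0$. At the initial point it therefore has the form
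$$N=\begin{bmatrix}Y&0\\C&Y^T\end{bmatrix},\qquad C=-C^T.$$
Being invariant, it also preserves the pullback of $J^0$ by the flow, which is $\{(\Gamma(t)v,v):v\in\mathbb R^n\}$. This is (13). By (10), $YG=GS$, so $S$ is scalar at one state. Apply Theorem 2. □

**Remark 2.** If $\tilde L$ is an explaining game cost, then $N$ and $\partial_p\Phi$ are invertible. So $L$ in turn explains the extremals of $\tilde L$. A learner whose fitted cost satisfies Assumption 2 can therefore run the test on its own model.

## VI. Examples

### A. The game of [1]

The example of [1] has $\dot x=Ax+Bu+Dd$ with
$$A=\begin{bmatrix}-1&2\\2.2&1.7\end{bmatrix},\quad B=\begin{bmatrix}0\\3\end{bmatrix},\quad D=\begin{bmatrix}1\\0\end{bmatrix},$$
and $2L=8x_1^2+12x_2^2+2u^2-9d^2$.

Here $G$ is invertible, so all points are regular and all costate maps are affine. A splitting with two terms would have the two input axes as $D_1$ and $D_2$. By the proof of Corollary 2 a), it would decouple $x_1$ from $x_2$.

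Along extremals, however,
$$\partial\ddot x/\partial\dot x=A-\Sigma A^T\Sigma^{-1},\qquad\Sigma=GR^{-1}G^T=\mathrm{diag}(-1/9,\,9/2).$$
The $(1,2)$ entry of this matrix is $2+4.4/81\ne0$. So the cost is identifiable, even among nonlinear game costs. The multiple solutions reported in [1] disappear, apart from scale and shaping, once saddle-point demonstrations with varying terminal penalties are available.

### B. Ambiguity without a product structure

On $\{x_3>-1\}$, consider the controllable plant
$$\dot x_1=u,\qquad\dot x_2=x_3,\qquad\dot x_3=-x_2-x_3+d,$$
with cost $L=L_1+L_2$, where
$$L_1=\frac{u^2}{2(1+x_3)}+\frac{(1+x_3)x_1^2}{2},\qquad L_2=\frac{x_2^2+x_3^2-\gamma^2d^2}{2}.$$

Along extremals, $\dot x_1=-(1+x_3)p_1$ and $\dot p_1=-(1+x_3)x_1$. So $I_1=\frac12(x_1^2-p_1^2)$ is conserved. It also equals $\partial L_1/\partial x_3$. Substitution in (3) shows that $L_1$ explains the expert, with
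$$\Phi_1=(p_1,\,-I_1,\,0).\tag{14}$$
For $\lambda_1,\lambda_2>0$, the map $p\mapsto\lambda_1\Phi_1+\lambda_2(p-\Phi_1)$ is bijective. Hence all the costs $\lambda_1L_1+\lambda_2L_2$ have exactly the same extremals.

This game is nowhere a product. To see this, note that the kernel of $\delta$ on $\mathrm{gr}^1$ is the $u$-axis and that $J^2=TZ$. Since $R$ is diagonal, all points are regular.

Suppose that a product structure exists, and group its factors into two. Each factor gives an invariant projector $N$ whose action on $J^0$ is independent of $p$. Its symbol is an $R$-self-adjoint projector, which is neither $0$ nor $I$ by Theorem 1 i). The symbol preserves $\ker\delta$, so it is diagonal. One factor therefore has symbol $\mathrm{diag}(1,0)$.

By Theorem 1 i), the projector of that factor is the operator of $L_1$. Then $\partial_p\Phi_1$ is independent of $p$, which contradicts (14).

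The argument is unchanged if $-\gamma^2$ is replaced by a positive weight, so it also covers optimal control. Rescaling $u$ by $\sqrt{1+x_3}$ makes the weights constant.

### C. Subsystems driven by clocks

In the last example, the first subsystem runs on the clock $t+x_2(t)$ supplied by the second. Its optimal cost depends only on the endpoints and the elapsed clock time, so it does not influence how the second subsystem moves in between.

The same construction works with several clocks, in the spirit of multi-time Lagrangians [19]. Let $I_0,\dots,I_r$ be functions of $(x',p')$, quadratic in $p'$, with a common complete solution
$$I_j(x',\nabla V'(x',\alpha_1))=\kappa_j(\alpha_1).$$
Let $H''$ be the Hamiltonian of a second problem, with input matrix $G''$ and complete solution $V_2(x'',\alpha_2)$. Let $y_j(x'')$ satisfy $G''^T\nabla y_j=0$, so that $\dot y_j$ is a function of $x''$. Then
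$$H=H''+I_0+\sum_{j=1}^r\dot y_jI_j$$
satisfies (11) with $V_1=V'-\sum_{j\ge1}\kappa_jy_j$. Separable mechanical systems therefore supply a large family of coupled problems with hidden weights.

## VII. Conclusion

For strongly accessible control-affine plants and input-quadratic costs, demonstrations determine the cost up to shaping and a finite-dimensional cone. Locally, that cone is larger than a ray exactly when the HJI equation splits as in (11). With drift, such a splitting need not come from independent subsystems.

Theorems 2 and 5 are global, while the splittings of Theorem 4 are constructed near a dense open set of states. No claim is made for the countably many exceptional attenuation levels, for redundant input channels, or for costs that are not quadratic in the inputs.
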